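# COUNT THE LAST EXCEEDANCE: A SHORT PROOF OF COVERAGE COLLAPSE UNDER ENDOGENOUS CENSORING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An allocator that kills over-budget jobs never records a value above its own budget. The main theorem of *Allocate Beyond What You See* [1] says that if the budget also never exceeds the largest of the last $W$ records, then coverage collapses almost surely. The known proof combines a monotonicity lemma, a division of time into independent blocks, and the second Borel–Cantelli lemma. We replace these by one observation: a record above a level $\ell$, followed by $W$ requirements at most $\ell$, is the last record above $\ell$. Only one record can be last, so the expected number of records above $\ell$ is at most $F(\ell)^{-W}$, where $F$ is the distribution function of the requirements. The theorem follows at once. The bound holds for every $F$ and is optimal up to an additive 1.

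## 1. INTRODUCTION

When a job outgrows its allocation, the log shows the allocation in place of the requirement. A scheduler that sets future allocations from this log can therefore lose sight of large requirements for good. The authors of [1] make this precise for *support-confined* rules, which never allocate above the maximum of a sliding window of records. Their central result, Theorem 2 of [1], states that every such rule eventually falls below any positive coverage level and stays there.

Their proof waits for a collapse. It shows that a long run of small requirements must occur, and uses a separate lemma to show that the window maximum cannot recover. We count the large records instead. Each has a fixed chance of being the last, and these chances sum to at most one, so there is no need to prove that a run occurs.

**Contributions.** (1) We prove the collapse theorem from the definitions, with one family of disjoint events and no auxiliary lemma (Theorem 1, Section 4.1). (2) The proof gives a quantitative statement, which a one-event refinement turns into the exact worst case over support-confined rules (Proposition 1). (3) We recover the extension to dependent residuals (Proposition 2).

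## 2. RELATED WORK

**The support-confinement theorem.** The model and the theorem are due to [1], whose Appendix A contains the only earlier proof we know. The key mechanism also comes from there: $W$ consecutive small residuals clear the window, and a support-confined rule cannot undo this. Our change is in how that mechanism is turned into an almost-sure statement.

**Decision-dependent censoring.** Cooper, Homem-de-Mello and Kleywegt [2] analyze the related spiral-down effect in revenue management. Ganchev et al. [3] and Huh et al. [4] give Kaplan–Meier-based policies that learn despite censoring. Chen, Huang and Liu [5, Proposition 1] show a downward drift for a learner that tracks the mean of censored data. These works analyze particular learning procedures, whereas the theorem of [1] covers every rule confined to a finite window.

**Last exits and success runs.** Summing over the time of the last visit to a set is the classical last-exit decomposition of random-walk theory [6, Chapter 4]. We borrow that device and claim only its application here. The constant in Proposition 1 is also classical: it is the mean number of failures before the first run of $W$ successes in coin tossing (cf. [7, Chapter XIII]). At a fixed level, the rule attaining it is a bounded-radius case of the firework process [8, 9]. None of these results is used in our proofs.

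## 3. PROBLEM SETUP

**Data and decision.** We use the online model of [1]. Let $(\mathcal F_t)_{t\ge0}$ be the history, including any internal randomness of the rule. At round $t\ge1$ the rule chooses an $\mathcal F_{t-1}$-measurable margin $Q_t$, possibly infinite. The job's residual requirement $r_t\in\mathbb R$ is $\mathcal F_t$-measurable, independent of $\mathcal F_{t-1}$, and has distribution function $F$. Thus $r_{t+1},r_{t+2},\dots$ are i.i.d. and independent of $\mathcal F_t$. The coverage at round $t$ is $F(Q_t)$. Write

$$e=\operatorname{essinf} r=\inf\{x:F(x)>0\}\in[-\infty,\infty),\qquad F(-\infty)=0.$$

**Endogenous censoring.** The record of round $t$ is $\tilde r_t=\min(r_t,Q_t)$. Fix a window length $W\ge1$. For $t>W$, the *pool* of round $t$ consists of rounds $t-W,\dots,t-1$, and

$$M_t=\max(\tilde r_{t-W},\dots,\tilde r_{t-1}).$$

A rule is *support-confined* (SC) if $Q_t\le M_t$ almost surely for all $t>W$. We discard the null set where this fails. The first $W$ margins are unrestricted.

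**Goal.** Let $F$ be continuous, $\alpha\in(0,1)$, $\eta\in(0,1-\alpha)$ and $\ell_\eta=F^{-1}(1-\alpha-\eta)$. Theorem 2 of [1] asserts that, for every SC rule, almost surely

$$Q_t\le\ell_\eta\quad\text{and}\quad F(Q_t)\le1-\alpha-\eta\qquad\text{for all large }t.$$

Its appendix version adds that $M_t\to e$, and that coverage tends to zero when $e=-\infty$.

## 4. THE ONLINE FAILURE

### 4.1 Collapse by counting last exceedances

**Theorem 1 (collapse of support-confined rules).** *For any $F$, any SC rule and any real $\ell$ with $F(\ell)>0$, the count $N_\ell=\#\{t\ge1:\tilde r_t>\ell\}$ satisfies*

$$\mathbb E N_\ell\le F(\ell)^{-W}.\tag{1}$$

*Consequently, almost surely:*

*(a) $Q_t\le M_t\le\ell$, and so $F(Q_t)\le F(\ell)$, for all large $t$.*

*(b) $\limsup_t M_t\le e$. Hence $M_t\to e$ provided $M_t$ never falls below $e$. If $F$ is continuous, then $F(Q_t)\to0$, with or without that proviso.*

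**Proof.** Call round $t$ *high* if $\tilde r_t>\ell$, that is, if both $r_t>\ell$ and $Q_t>\ell$. Let

$$E_t=\{t\text{ is high and }r_{t+1},\dots,r_{t+W}\le\ell\}.$$

On $E_t$, round $t$ is the last high round. Indeed, the next high round $s$ would have $r_s>\ell$, hence $s>t+W$. Its pool would then contain no high round, giving $Q_s\le M_s\le\ell$, a contradiction. So the events $E_t$ are disjoint, and by independence

$$1\ \ge\ \sum_{t\ge1}\Pr(E_t)\ =\ F(\ell)^W\sum_{t\ge1}\Pr(t\text{ is high})\ =\ F(\ell)^W\,\mathbb E N_\ell .$$

This is (1). In particular $N_\ell<\infty$ almost surely, which gives (a). For (b), apply (a) along a sequence $\ell\downarrow e$, and note that $F(e)=0$ when $F$ is continuous. ∎

Part (a) with $\ell=\ell_\eta$ is Theorem 2 of [1]. Part (b) gives the additions in its appendix version.

**Scope.** The proviso in (b) loses nothing. It holds automatically if $e=-\infty$, or if the rule never sets a margin below $e$. The proof in [1] takes it for granted, but it does not follow from the definition of SC. For residuals uniform on $[0,1]$, the rule $Q_t\equiv-1$ is SC and has $M_t\equiv-1<e$. In general, once $M_s<e$, every later record is at most $M_s$ by induction, so $M_t\not\to e$. Thus (b) gives $M_t\to e$ in every case where that conclusion is true.

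### 4.2 Sharpness and dependent residuals

The following two results are not needed for Theorem 1. Define the *pool-maximum rule* by $Q_t=+\infty$ for $t\le W$ and $Q_t=M_t$ for $t>W$.

**Proposition 1 (the exact worst case).** *If $F(\ell)>0$, every SC rule has $\mathbb E N_\ell\le F(\ell)^{-W}-1$, and the pool-maximum rule attains equality.* (Proof in Appendix A.)

**Proposition 2 (dependent residuals).** *Drop the assumption that the residuals are i.i.d. and independent of the past. Every SC rule still has $Q_t\le M_t\le\ell$ for all large $t$, almost surely, under either of the following conditions:*

*(i) There is a constant $\rho>0$ with $\Pr(r_{t+1},\dots,r_{t+W}\le\ell\mid\mathcal F_t)\ge\rho$ almost surely for all $t$. In this case $\mathbb E N_\ell\le1/\rho$.*

*(ii) The sequence $(r_t)$ is stationary and ergodic, and $\Pr(r_1,\dots,r_W\le\ell)>0$.*

(Proof in Appendix A.) The two positivity conditions are those proposed in Remark R2 of [1].

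## 5. DISCUSSION AND LIMITATIONS

- **What is simpler.** The proof in [1] establishes that $M_t$ is monotone and convergent, shows that a run of small residuals lowers it, passes to disjoint blocks, and invokes the second Borel–Cantelli lemma to produce a run. Here the deterministic work is the check on the next high round. The probabilistic work is one sum over disjoint events, followed by the fact that a count with finite mean is finite. The limit $\ell\downarrow e$ is common to both proofs. Since the original is already short, the saving is mainly in ingredients, and it comes with the stronger conclusion (1).
- **Speed of collapse.** For $W=1500$ and $F(\ell)=0.9$, the pool-maximum rule makes about $4\times10^{68}$ records above $\ell$ on average. The authors of [1] note that their run probability is extremely small. Proposition 1 shows that this scale is intrinsic to the SC class, so a proof of fast collapse must use more about the rule than support confinement.
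- **Other results.** We do not revisit the validity, cost or retraining theorems of [1].

## 6. CONCLUSION

Under support confinement, each record above $\ell$ has probability at least $F(\ell)^W$ of being the last. This bounds the expected number of such records, and the almost-sure loss of coverage follows.

## APPENDIX A. PROOFS FOR SECTION 4.2

**Setup and notation.** High rounds and the events $E_t$, $t\ge1$, are as in Section 4.1. The check on the next high round used neither the law of the residuals nor the fact that $t$ was high. So, for every SC rule and every $t\ge0$,

$$r_{t+1},\dots,r_{t+W}\le\ell\quad\Longrightarrow\quad\text{no round after }t\text{ is high}.\tag{2}$$

**Proof of Proposition 1 (the exact worst case).** Let $E_0=\{r_1,\dots,r_W\le\ell\}$. By (2), no round is high on $E_0$. Hence $E_0,E_1,\dots$ are disjoint, and

$$\Pr\Big(\bigcup_{t\ge0}E_t\Big)=F(\ell)^W\,(1+\mathbb E N_\ell).\tag{3}$$

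The left side is at most 1, which gives the upper bound.

Now take the pool-maximum rule and a sample path with $N_\ell<\infty$. Let $t$ be the last high round, or $t=0$ if there is none, and let $t<s\le t+W$. If $s\le W$, then $Q_s=+\infty$. If $s>W$, then $t\ge s-W\ge1$, so the pool of $s$ contains the high round $t$ and $Q_s=M_s>\ell$. In both cases $Q_s>\ell$. Since $s$ is not high, $r_s\le\ell$. Therefore $E_t$ occurs.

By Theorem 1, $N_\ell<\infty$ almost surely, so the left side of (3) equals 1 for this rule. ∎

**Proof of Proposition 2 (dependent residuals).** It suffices to show that $N_\ell<\infty$ almost surely.

(i) The events $E_t$ remain disjoint. Conditioning on $\mathcal F_t$ gives $\Pr(E_t)\ge\rho\Pr(t\text{ is high})$. Summing over $t\ge1$ gives $\rho\,\mathbb E N_\ell\le1$.

(ii) Birkhoff's ergodic theorem states that, for a stationary ergodic sequence and a bounded measurable $g:\mathbb R^W\to\mathbb R$,

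$$\frac1n\sum_{t=0}^{n-1}g(r_{t+1},\dots,r_{t+W})\ \longrightarrow\ \mathbb E\,g(r_1,\dots,r_W)\qquad\text{almost surely}.$$

Take $g$ to be the indicator of $(-\infty,\ell]^W$. The limit is positive, so almost surely the hypothesis of (2) holds for some $t$. ∎

**Remarks.** Two side comments in [1] suggest weaker hypotheses than these. Neither hypothesis is sufficient, and neither is part of the theorem as stated there.

(R1, mixing) Remark R2 of [1] suggests $\phi$-mixing together with $F(\ell)>0$. Let $r_t=U_{t+1}-U_t$, with $U_t$ i.i.d. uniform on $(0,1)$. This sequence is stationary and 1-dependent, hence $\phi$-mixing, and $F(-1/2)=1/8$. Since $r_t+r_{t+1}>-1$, no two consecutive residuals are both at most $-1/2$. So for $W\ge2$ and $\ell=-1/2$, none of $E_0,E_1,\dots$ occurs. By the sample-path argument in the proof of Proposition 1, the pool-maximum rule has infinitely many high rounds.

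(R2, exchangeability) Section 4.3 of [1] suggests exchangeability alone. If every $r_t$ equals the same uniform random variable, the sequence is exchangeable with a continuous marginal, and the pool-maximum rule covers every job.
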